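\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\huge A Short Proof of the Stability Condition for Wireless Human-Machine Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless human-machine collaboration (WHMC), an automatic controller and a human operator with a Markovian lag act on one plant over unreliable links. Pang et al. stated that the plant is stochastically stable if the mean Lyapunov gain between two human commands is below one. Their proof multiplies these means as though successive cycles were independent. We give a short, elementary proof that covers correlated cycles. The geometric mean of $K$ cycle gains is at most their arithmetic mean, whose expectation is below one from every initial lag when $K$ is large. The $K$th root of the Lyapunov function therefore has finite expected total cost, as the definition of stability requires. An example shows that the Lyapunov function itself need not. With time slots counted as in the original proof, we obtain the original theorem for all parameters. Under the literal timing of the model, a cycle is one slot shorter. The theorem then holds as printed outside one parameter regime. In that regime we give a counterexample and prove the theorem with its exponent corrected by one.
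\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{ndustry} 5.0 calls for plants that people and automatic controllers operate together, often from different sites. Wireless human-machine collaboration (WHMC) connects them by radio \cite{Pang,Pang6G}. The resulting closed loop is random: packets are lost, and the operator's reaction time drifts from one decision to the next.

Pang, Liu, Niyato, Quevedo, Vucetic, and Li \cite{Pang} modeled such a system. Their main theorem asserts stochastic stability whenever
\begin{equation}\label{eq:original}
\Lambda\,\E\big[\Omega^{L}\big]<1 .
\end{equation}
Here $\Lambda$ and $\Omega$ are the mean one-step Lyapunov gains with and without a human command, and $L$ is the length of a cycle between two delivered commands.\footnote{All references to \cite{Pang} concern the arXiv version of October 2024.} This paper gives a short proof of that theorem and identifies the one regime in which its statement needs a correction.

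\subsection{Related Work}
\subsubsection{Cycle-based stability analysis}
Quevedo, Ma, and Gupta \cite[Thm.~5.3]{QMG} cut the trajectory of an anytime controller into independent and identically distributed (i.i.d.) cycles and require a mean cycle gain below one. Liu, Quevedo, Li, and Vucetic \cite{LQLV} developed the cycle-cost approach for Markov-dependent cycles. Their conditions use either the worst conditional cycle gain or the transitions between cycles. We take the decomposition into cycle costs from these works and from \cite{Pang}.

\subsubsection{Markov jump systems}
Fang, Loparo, and Feng \cite{FLF} related almost sure stability of jump linear systems to the stability of moments of small order. Bolzern, Colaneri, and De Nicolao \cite{BCD} tested almost sure stability through average contraction over several switches. Taking a small power and grouping transitions into blocks are thus established ideas. We use both, but no theorem from these works.

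\subsubsection{WHMC stability}
The only earlier argument for \eqref{eq:original} that we know is \cite[App.~A]{Pang}. It multiplies a cost bound by $\Lambda\E[\Omega^L]$ at each cycle, which is not justified when the lag has memory. It concludes that the given Lyapunov function has finite expected total cost. Proposition~\ref{prop:limits}(ii) below shows that this conclusion can fail.

\subsection{Motivation}
Condition \eqref{eq:original} is a stationary average over a single cycle, whereas the cost involves products over many dependent cycles. The conditions of \cite{LQLV} control such products by using more information than \eqref{eq:original} provides. One could instead pass to logarithms and then establish a small-moment theorem in the spirit of \cite{FLF} for cycles of unbounded length. This leaves two questions:
\begin{enumerate}
\item Can stability be read directly from the one-cycle average?
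\item Which cost does that average control, and how should the slots of a cycle be counted?
\end{enumerate}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{An elementary proof.} We choose the power $1/K$ to match the block length $K$. The inequality of arithmetic and geometric means (AM--GM) then replaces a product of dependent gains by a sum, whose expectation is unaffected by dependence. The proof has three short steps. It needs no logarithms, eigenvalues, large deviations, or formula for the distribution of $L$.
\item \textbf{The scope of the theorem.} We recover \eqref{eq:original} for all parameters under the slot count of \cite[App.~A]{Pang}. Under the literal timing of the model, we recover it unless $\Omega<1<\Lambda$. In that regime the printed statement is false, and we prove it with $L-1$ in place of $L$. We also show that the root cannot be omitted.
\end{enumerate}

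\textbf{Outline.} Section~\ref{sec:sys} recalls the model. Section~\ref{sec:stab} states the results, and Section~\ref{sec:concl} concludes. The appendices contain the full proofs.

\textbf{Notations.} Bold capital and lowercase letters stand for matrices and column vectors. We write $[\mathbf a]_i$ for the $i$th entry of $\mathbf a$, $\mathbf I$ for the identity matrix, and $\E$ for expectation. An empty product equals one.

\section{WHMC System}\label{sec:sys}
\subsection{Control System Dynamics}
Following \cite{Pang}, the plant state $\mathbf x(t)\in\mathbb R^{l_s}$ obeys
\begin{equation}\label{eq:plant}
\mathbf x(t+1)=f\big(\mathbf x(t),\mathbf u_H(t),\mathbf u_M(t),\mathbf w(t)\big)
\end{equation}
in slots $t=0,1,\dots$, with human input $\mathbf u_H$, machine input $\mathbf u_M$, and disturbance $\mathbf w$.

\subsection{Wireless Control Loops}
\subsubsection{Machine control loops}
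One machine loop runs in each slot. It is open if its uplink or downlink packet is lost, and closed otherwise. The outcomes are i.i.d., with open-loop probability $\bar p_M$.

\subsubsection{Human control loops}
Human loops run one after another. The $j$th loop consists of a sensor-human delay of $\tau_{SH}(j)\ge1$ slots, a human lag of $\tau_H(j)\ge1$ slots, and one slot of human-actuator (HA) transmission. It is closed if that transmission succeeds. The HA outcomes are i.i.d., with failure probability $\bar p_H<1$.

The delays $\tau_{SH}(j)$ are i.i.d. with finite mean. This covers the three retransmission schemes of \cite{Pang}, whose delays have geometric tails.

The lags form a Markov chain on a finite set $\mathcal S$, with transition matrix $\mathbf M$. The chain starts from its unique stationary distribution $\mathbf v=(v_i)$ and may be periodic. States with $v_i=0$ are never visited, so we delete them.

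The machine outcomes, HA outcomes, delays, lag chain, and $\mathbf x(0)$ are mutually independent.

\subsection{Control Algorithms}
A closed machine loop applies $f_M(\mathbf x(t))$. A closed human loop applies, for one slot, the policy $f_H$ evaluated at a delayed state. In all other slots the respective input is zero. The policies enter the analysis only through Assumption~\ref{as:gains}.

\section{Stability Analysis}\label{sec:stab}
\subsection{Stochastic Control Loop Analysis}\label{sec:loops}
\subsubsection{Cycles}
A cycle is a run of human loops up to and including the next closed one. It contains $m\geq1$ loops with probability $(1-\bar p_H)\bar p_H^{m-1}$. For $n\ge0$, let
\[
L_n\triangleq\sum_{j\text{ in cycle }n}\big(\tau_{SH}(j)+\tau_H(j)+1\big).
\]
Then $L\triangleq L_0$ is the variable defined in \cite[(15)]{Pang}.\footnote{We take the law of $L$ from this definition. The convolution formulas \cite[(18), (20)]{Pang}, whose printed indices are shifted by one, are not used.} The number of loops has finite mean and is independent of their durations, so $\E[L]<\infty$.

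\subsubsection{Slot count}
Cycle $n$ occupies the slots $k_n\le t<k_{n+1}$, with $k_0=0$. It has $D_n$ slots without a human command, followed by one slot with a command.\footnote{In \cite[(4)]{Pang} a command acts in the first slot of the next loop. This shifts every cycle by one slot. The extra initial slot multiplies the Lyapunov function by at most the largest gain, which affects only constants.} Put $D\triangleq D_0$. Two counts appear in \cite{Pang}, and we treat both.
\begin{itemize}
\item \emph{Count A: $D_n=L_n$.} The command slot is additional to the $L_n$ slots. This is the count in \cite[App.~A]{Pang}, where each cycle contributes $\Omega^L\Lambda$.
\item \emph{Count B: $D_n=L_n-1$.} The command slot is one of the $L_n$ slots. This is the literal timing of \cite[(4), (15)]{Pang}.
\end{itemize}

\subsubsection{Dependence between cycles}
Let $J_n$ be the first lag of cycle $n$, and write $\E_i[\cdot]\triangleq\E[\,\cdot\mid J_0=i]$. Since the HA outcomes are independent of the lags, $\{J_n\}$ is a Markov chain with transition matrix
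\begin{equation}\label{eq:Q}
\mathbf Q=\sum_{m\ge1}(1-\bar p_H)\bar p_H^{m-1}\mathbf M^m
=(1-\bar p_H)\mathbf M+\bar p_H\mathbf Q\mathbf M .
\end{equation}
Let $\mathcal F_n$ be generated by $\mathbf x(0)$, $J_n$, and the lags and link variables of cycles $0,\dots,n-1$. Later link variables are independent of $\mathcal F_n$, and later lags depend on it only through $J_n$. This gives the \emph{restart property}: conditionally on $\mathcal F_n$, cycles $n,n+1,\dots$ are distributed as cycles $0,1,\dots$ started from the lag $J_n$.

\subsection{Stability Condition of WHMC}
Call $V:\mathbb R^{l_s}\to[0,\infty)$ \emph{Lyapunov-like} if it vanishes exactly at $\mathbf 0$ and $V(\mathbf x)\to\infty$ as $|\mathbf x|\to\infty$. Every positive power of such a function is again Lyapunov-like. The following definition and assumption are those of \cite{Pang}.

\begin{definition}[Stochastic Stability]\label{def:stab}\normalfont
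The plant is stochastically stable if there is a Lyapunov-like function $W$ with $\sum_{t\ge0}\E[W(\mathbf x(t))]<\infty$.
\end{definition}

\begin{assumption}[Lyapunov Gains]\label{as:gains}\normalfont
A Lyapunov-like function $V$ satisfies $\E[V(\mathbf x(0))]<\infty$ and
\begin{equation}\label{eq:gain}
V(\mathbf x(t+1))\le G(t)\,V(\mathbf x(t)).
\end{equation}
The gain $G(t)$ is the nonnegative constant $\alpha_{HM}$, $\alpha_M$, $\alpha_H$, or $\alpha$, according as slot $t$ carries both commands, only the machine's, only the human's, or neither.
\end{assumption}

Averaging over the machine outcome gives the mean gains
\begin{align*}
\Omega&\triangleq\alpha_M(1-\bar p_M)+\alpha\,\bar p_M,\\
\Lambda&\triangleq\alpha_{HM}(1-\bar p_M)+\alpha_H\,\bar p_M .
\end{align*}
Conditions \eqref{eq:original} and \eqref{eq:cond} are understood to include finiteness of the expectation.

\subsubsection{Stability condition}
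\begin{theorem}\label{thm:main}\normalfont
Under Assumption~\ref{as:gains} and either slot count, suppose that
\begin{equation}\label{eq:cond}
\Lambda\,\E\big[\Omega^{D}\big]<1 .
\end{equation}
Then $\sum_{t\ge0}\E\big[V(\mathbf x(t))^{1/K}\big]<\infty$ for some integer $K\ge1$. In particular, the plant is stochastically stable.
\end{theorem}
\begin{proof}
(Main ideas) Let $X_n$ be the product of the gains in cycle $n$. Over $K$ cycles, $V^{1/K}$ is multiplied by at most
\[
(X_0\cdots X_{K-1})^{1/K}\le\frac{X_0+\dots+X_{K-1}}{K}.
\]
From any initial lag, the expectation of the right side tends to $\Lambda\E[\Omega^D]<1$. For large $K$, each block of $K$ cycles therefore contracts $V^{1/K}$ in the mean, and the costs sum geometrically. Appendix~\ref{app:main} gives the complete proof.
\end{proof}

\subsubsection{The original condition}
\begin{corollary}[Theorem 1 of \cite{Pang}]\label{cor:orig}\normalfont
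Let Assumption~\ref{as:gains} and \eqref{eq:original} hold. The plant is stochastically stable

(i) under Count A, for all parameters;

(ii) under Count B, whenever $\Omega\ge1$ or $\Lambda\le1$.
\end{corollary}
\begin{proof}
Under Count A, \eqref{eq:original} is \eqref{eq:cond}. Under Count B, if $\Omega\ge1$, then $\Omega^{L-1}\le\Omega^L$ and \eqref{eq:cond} follows. If $\Omega<1$ and $\Lambda\le1$, then $\Lambda\E[\Omega^{L-1}]\le\Omega<1$, since $L\ge2$.
\end{proof}

The remaining regime, $\Omega<1<\Lambda$, is the one where the mean gain is contracting without the operator and expanding when the operator acts. No proof can remove this exception, and none can always keep $W=V$.

\begin{proposition}\label{prop:limits}\normalfont
(i) Under Count B, there is a system with $\Omega<1<\Lambda$ that satisfies Assumption~\ref{as:gains} and \eqref{eq:original} but is not stochastically stable.

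(ii) Under either count, there is a system with $\Lambda<1<\Omega$ that satisfies Assumption~\ref{as:gains}, \eqref{eq:original}, and \eqref{eq:cond}, while $\sum_{t}\E[V(\mathbf x(t))]=\infty$ for the function $V$ of Assumption~\ref{as:gains}.
\end{proposition}
\begin{proof}
Both systems are constructed in Appendix~\ref{app:limits}.
\end{proof}

\subsubsection{Special cases}
\textbf{For independent lags}, the cycles are i.i.d. We may then omit $J_n$ from $\mathcal F_n$ and replace $\E_i$ by $\E$ in Appendix~\ref{app:main}. Step~1 becomes unnecessary, and Steps~2 and~3 apply with $K=1$ and $r=\Lambda\E[\Omega^D]$. Thus $V$ itself has finite expected total cost.

\textbf{For error-free links}, $L=\tau_H+2$. Under Count B, \eqref{eq:cond} reads $\alpha_{HM}\sum_{i}v_i\alpha_M^{i+1}<1$, which is the explicit formula given for this case in \cite{Pang}.

\subsection{Numerical Examples}
The cart-pole experiment of \cite{Pang} reports $\alpha_{HM}=0.5271$, $\alpha_M=0.7949$, $\alpha_H=1.0196$, and $\alpha=1.0134$. For these gains, $\Omega<1$ requires $\bar p_M<0.94$, while $\Lambda>1$ requires $\bar p_M>0.96$. They lie outside the exceptional regime for every channel.

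For the system of Proposition~\ref{prop:limits}(ii) under Count B, the two lag states give cycle gains of about $0.766$ and $1.138$. The block contraction factor \eqref{eq:r} is
\[
r\approx0.9519+0.9303\,(1-0.8^K)/K ,
\]
which is below one at $K=20$. Hence $V^{1/20}$ has finite expected total cost, although $V$ does not.

\section{Conclusions}\label{sec:concl}
A mean cycle gain below one makes a WHMC system stochastically stable, however strongly the lags are correlated. The proof needs only the averaging of a finite Markov chain and the AM--GM inequality. Correlation affects which power of the Lyapunov function is summable. A design that must bound a prescribed cost, such as a quadratic one, therefore needs more than the one-cycle average.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $X_n\triangleq\prod_{t=k_n}^{k_{n+1}-1}G(t)$. Given all human-loop variables, the gains are independent, with mean $\Lambda$ in the last slot of a cycle and $\Omega$ in the other slots. Hence
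\[
g_i\triangleq\E_i[X_0]=\Lambda\,\E_i[\Omega^D],\qquad
\E_i[X_n]=[\mathbf Q^n\mathbf g]_i .
\]
Condition \eqref{eq:cond} says that $\mathbf v^\top\mathbf g<1$. Since every $v_i>0$, both $\E_i[\Omega^D]$ and $\E_i[D]$ are finite.

\emph{Step 1: Choice of $K$.}
The stochastic matrices $\mathbf A_K\triangleq\frac1K\sum_{n=0}^{K-1}\mathbf Q^n$ satisfy
\[
\mathbf A_K\mathbf Q-\mathbf A_K=(\mathbf Q^K-\mathbf I)/K\to\mathbf 0 .
\]
Each row of any limit point of $\{\mathbf A_K\}$ is thus stationary for $\mathbf Q$. By \eqref{eq:Q} it is stationary for $\mathbf M$, so it equals $\mathbf v^\top$. Therefore $[\mathbf A_K\mathbf g]_i\to\mathbf v^\top\mathbf g$ for each $i$, and we fix $K$ with
\begin{equation}\label{eq:r}
r\triangleq\max_{i\in\mathcal S}\E_i\!\left[\frac{X_0+\dots+X_{K-1}}{K}\right]<1 .
\end{equation}

\emph{Step 2: Contraction.}
Put $P_n\triangleq(X_0\cdots X_{n-1})^{1/K}$. By AM--GM and \eqref{eq:r}, $\E_i[P_K]\le r$ for all $i$. The restart property then gives
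\[
\E[P_{n+K}]\le r\,\E[P_n],\qquad n\ge0 .
\]
For $n<K$, AM--GM applied to $X_0,\dots,X_{n-1}$ and $K-n$ ones gives $\E[P_n]\le r+1\le2$. Consequently,
\begin{equation}\label{eq:sumP}
\sum_{n\ge0}\E[P_n]\le\frac{2K}{1-r}.
\end{equation}

\emph{Step 3: Summation.}
Let $W\triangleq V^{1/K}$. For $0\le l\le D_n$, iterating \eqref{eq:gain} yields
\[
W(\mathbf x(k_n+l))\le W(\mathbf x(0))\,P_n\prod_{s=0}^{l-1}G(k_n+s)^{1/K}.
\]
Given $\mathcal F_n$ and $D_n$, the last product has mean at most $\Omega^{l/K}$, by Jensen's inequality. The constant
\[
c\triangleq\max_{i\in\mathcal S}\E_i\Big[\sum_{l=0}^{D}\Omega^{l/K}\Big]
\]
is finite, because the sum is at most $D+1$ if $\Omega\le1$ and at most $\Omega^{D+1}/(\Omega-1)$ if $\Omega>1$. Now sum over $l$ and $n$, using the restart property, the independence of $\mathbf x(0)$ and $P_n$, and \eqref{eq:sumP}:
\[
\sum_{t\ge0}\E[W(\mathbf x(t))]\le\frac{2Kc}{1-r}\,\E[W(\mathbf x(0))].
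\]
The right side is finite since $W\le1+V$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
For $a,b>0$, take the scalar plant
\[
x(t+1)=\big(a+(b-a)u_H(t)\big)x(t),\qquad x(0)=1,
\]
with $f_H\equiv1$ and $V(x)=|x|$. Assumption~\ref{as:gains} holds with equality for $\alpha=\alpha_M=a$ and $\alpha_H=\alpha_{HM}=b$. Thus $\Omega=a$ and $\Lambda=b$. Let the links be error-free, so that each cycle is one loop and $L=\tau_H+2$.

(i) Take $a=1/2$, $b=6$, and $\tau_H\equiv1$. Then $L=3$ and $\Lambda\E[\Omega^L]=3/4$. Under Count B each cycle multiplies the state by $6/4$, so $x(k_n)=(3/2)^n$. Hence $W(x(k_n))\to\infty$ for every Lyapunov-like $W$, and the plant is not stable.

The example persists on lossy links with $\E[L]\le3.5$. Indeed, $L\ge3$ preserves \eqref{eq:original}. The i.i.d. cycle gains have mean logarithm at least $\log6-2.5\log2>0$, so $x(k_n)\to\infty$ almost surely by the strong law of large numbers.

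(ii) Take $a=1.02$, $b=0.68$, and the prolonged response model of \cite{Pang}:
\[
\mathcal S=\{5,25\},\quad
\mathbf M=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix},\quad
\mathbf v=\begin{bmatrix}0.5\\0.5\end{bmatrix}.
\]
Both conditions hold, because
\[
\Lambda\E[\Omega^D]\le\Lambda\E[\Omega^L]=0.34\,(1.02^{7}+1.02^{27})<0.98 .
\]
With probability $\frac12\,0.9^{n-1}$, the first $n\ge1$ lags all equal $25$. Each of these cycles then has at least $26$ slots without a command. Therefore
\[
\E[V(x(k_n))]\ge\tfrac12\big(0.9\cdot0.68\cdot1.02^{26}\big)^n\ge\tfrac12\,(1.02)^n .
\]
Since $\sum_tV(x(t))\ge\sum_nV(x(k_n))$, the expected total cost is infinite. \hfill$\square$

\begin{thebibliography}{9}
\bibitem{Pang}
G.~Pang, W.~Liu, D.~Niyato, D.~E. Quevedo, B.~Vucetic, and Y.~Li, ``Wireless human-machine collaboration in Industry 5.0,'' arXiv:2410.14153, Oct. 2024.

\bibitem{Pang6G}
G.~Pang, W.~Liu, C.~Yue, D.~E. Quevedo, K.~H. Johansson, B.~Vucetic, and Y.~Li, ``Toward wireless human-machine collaboration in the 6G era,'' arXiv:2602.22662, Feb. 2026.

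\bibitem{QMG}
D.~E. Quevedo, W.-J. Ma, and V.~Gupta, ``Anytime control using input sequences with Markovian processor availability,'' arXiv:1405.0751, 2014.

\bibitem{LQLV}
W.~Liu, D.~E. Quevedo, Y.~Li, and B.~Vucetic, ``Anytime control under practical communication models,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~5400--5407, 2022, arXiv:2012.00962.

\bibitem{FLF}
Y.~Fang, K.~A. Loparo, and X.~Feng, ``Almost sure and $\delta$-moment stability of jump linear systems,'' \emph{Int. J. Control}, vol.~59, 1994.

\bibitem{BCD}
P.~Bolzern, P.~Colaneri, and G.~De~Nicolao, ``On almost sure stability of continuous-time Markov jump linear systems,'' \emph{Automatica}, vol.~42, 2006.
\end{thebibliography}

\end{document}
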